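# Predicting Grammar-Compressible Sequences with a Nearly Optimal Number of Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of a word that is generated by an unknown straight-line program with $g$ rules. The length $n$ of such a word can be as large as $2^g$. An exponential-time predictor needs only $O(g\log g)$ mistakes. The best known guarantee for an efficient predictor is $O(g\log n)$, which can be quadratic in $g$. We give a deterministic predictor that uses polynomial memory and polynomial time per round, knows neither $g$ nor $n$, and makes $O(g\log g\cdot\log(2+\log_g n))$ mistakes. This is $O(g\log^2 g)$ at every length, and it is within a doubly logarithmic factor in $n$ of the lower bound. The same algorithm learns the word exactly from $O(g\log^2 g)$ first-mismatch queries in total time polynomial in $g$. We also show that no comparable guarantee holds in terms of Lempel–Ziv size, where quadratically many mistakes can be forced.

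## 1 Introduction

In sequence prediction, a learner reads a word one letter at a time and guesses each letter before it is revealed. If the word has a short description, then few mistakes are necessary, since a vote among all consistent descriptions errs about once per bit of description. That vote is usually intractable. For a given description language, the question is how much of its guarantee an efficient learner can keep.

This paper treats the case in which descriptions are *straight-line programs*, that is, context-free grammars that generate a single word. They are the standard model of hierarchical repetition. The prefixes of automatic sequences, and of many morphic sequences, have programs of logarithmic size. Over a fixed alphabet, a program with $g$ rules takes $O(g\log g)$ bits to write down, so voting makes $O(g\log g)$ mistakes however long the word is.

Kosoy (2026a) gave an efficient predictor for this class that makes $O(g\log n)$ mistakes on a word of length $n$. The two bounds agree when $n$ is polynomial in $g$. On highly compressible words they are as far apart as $g\log g$ and $g^2$. This leaves open whether an efficient predictor can have a mistake bound that is nearly linear in $g$ and independent of $n$. Computing a small grammar for the history does not answer the question, because the known approximation algorithms for the smallest grammar lose a factor of $\log(n/g)$ themselves.

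We answer the question affirmatively. Our predictor never searches for a small grammar. It copies from earlier text, choosing the copy distance from a list of only $g^{O(1)}$ candidates. The list is built from the times at which earlier lists failed and from the run boundaries of the Burrows–Wheeler transform of the history. The main step is to show that such lists fail only $O(g\log(2+\log_g n))$ times.

We first show that the existing predictor does make quadratically many mistakes on some words. We then develop two subroutines, combine them, and analyze the result. We close with lower bounds, which match our guarantee up to the factor $\log(2+\log_g n)$ and separate grammar size from Lempel–Ziv size.

## 2 Prediction of Compressible Words

### 2.1 Problem Setting

Let $\Sigma$ be a finite ordered alphabet and let $x\in\Sigma^n$ with $n\ge3$. Positions start at $0$, and $x[i:j]$ denotes $x[i]\cdots x[j-1]$. An integer $\pi\ge 1$ is a *period* of a word $w$ if $w[y]=w[y-\pi]$ whenever $\pi\le y<|w|$. Logarithms are binary unless a base is shown.

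In round $t$, the predictor has seen $x[0:t]$. It guesses $x[t]$ and is then shown that letter. A wrong guess is a *mistake*.

A *straight-line program* (SLP) is a list of rules $Y\to AB$, one for each nonterminal $Y$, in which each of $A$ and $B$ is a letter or an earlier nonterminal. We identify a symbol with the word it derives. The program generates the word derived by its last nonterminal. Let $g=g(x)$ be the least number of rules in an SLP for $x$. Then
$$2\le g<n\le 2^g .$$
Allowing longer right-hand sides and counting their total length, as Kosoy (2026a) does, changes $g$ by a factor of at most two.

A predictor is *efficient* if its memory and its time per round are polynomial in $g$, $\log n$ and $\log|\Sigma|$. It is told neither $g$ nor $n$.

The *Lempel–Ziv size* $z(w)$ is the least number of pieces into which $w$ can be cut so that each piece is a single letter or has an occurrence starting further left. The greedy left-to-right factorization, known as LZ77, attains this minimum.

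### 2.2 Locating earlier occurrences

We need two known facts about repetitive words, and we include their short proofs. Fix an SLP for $x$ with $g$ rules. It is used only in the analysis.

**Lemma 2.1** (Rytter, 2003; Charikar et al., 2005). *The word $x$ is a concatenation of at most $g+1$ phrases. Each phrase is a letter, or a nonterminal that also occurs in $x$ entirely to the left of the phrase.*

*Proof.* Traverse the derivation tree in preorder, and do not descend below a nonterminal that has been met before. The resulting binary tree has at most $g$ inner nodes. Its leaves are the phrases. A leaf that carries a nonterminal is preceded by another node with the same nonterminal. That node is not an ancestor of the leaf, so it lies entirely to the left. ∎

In particular, every prefix of $x$ has Lempel–Ziv size at most $g+1$.

For a word $U$ of length $t$, sort the suffixes $U[s:t]$, $0\le s\le t$, lexicographically. Mark the suffix at $s$ with the letter $U[s-1]$, using a special symbol when $s=0$. The sequence of marks in sorted order is the Burrows–Wheeler transform of $U$ with an end marker appended. Let $S(U)$ be the set of positions $s$ whose suffix is first or last in a maximal run of equal marks.

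Kempa and Kociumaka (2020) proved that the transform of a word of length $N$ and Lempel–Ziv size $z$ has $O(z\log^2N)$ runs. Therefore, for every $t\le n$,
$$|S(x[0:t])|=O(g\log^2 n)=O(g^3). \tag{1}$$

The next statement is a form of the toehold lemma from compressed indexing (Policriti and Prezza, 2018; Gagie et al., 2020).

**Lemma 2.2.** *Let $J$ and $W$ be possibly empty words. Suppose that $JW$ occurs in $U$, and that $W$ occurs in $U$ at position $y$. Then $JW$ occurs in $U$ at a position $s$ such that $[s,s+|J|]$ contains an element of $S(U)\cup\{y\}$.*

*Proof.* We use induction on $|J|$. If $J$ is empty, take $s=y$. Otherwise write $J=aJ'$ with $a$ a letter, and let $s'$ be the position obtained for $J'W$. If the suffix at $s'$ is marked $a$, take $s=s'-1$.

Suppose it is not. The suffixes beginning with $J'W$ are consecutive in sorted order. One of them is marked $a$, because $aJ'W$ occurs, and the one at $s'$ is not. So two of them are adjacent, with exactly one of the two marked $a$. The position $s''$ of that one belongs to $S(U)$. Take $s=s''-1$. ∎

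## 3 Copying Strategies

### 3.1 Comparison with exhaustive voting

There are at most $(g+|\Sigma|)^{2g}$ programs with $g$ rules. Give each of them weight $2^{-g}(g+|\Sigma|)^{-2g}$, and predict by a weighted vote of the programs whose words properly extend the history. Every mistake removes at least half of the voting weight (Littlestone, 1988). Over a fixed alphabet, this gives $O(g\log g)$ mistakes.

In terms of Lemma 2.1, the vote pays $O(\log g)$ mistakes per phrase to find out which nonterminal is being repeated. An efficient predictor does not know where the nonterminals begin. If it treats every earlier position as a possible source, it can pay $\log n$ mistakes per phrase.

### 3.2 Voting among all earlier positions

The predictor `LZP` of Kosoy (2026a) works in this way. It takes the last factor $w$ in the LZ77 factorization of the history, and guesses the letter that has most often followed earlier occurrences of $w$. It makes $O(z(x)\log n)$ mistakes, and hence $O(g\log n)$. A better analysis cannot remove the factor $\log n$.

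**Theorem 3.1.** *For every $m\ge1$ there is a word $x$ over four letters with $g(x)=O(m)$ on which `LZP` makes at least $m^2$ mistakes.*

The proof is in Appendix A. It uses the fact that a few rules can create exponentially many misleading voters. We will therefore restrict attention to a short list of sources.

### 3.3 Subroutine for following a list of distances

Suppose that $x[0:t]$ is known and that $D\subseteq\{1,\dots,t\}$ is nonempty. A distance $\Delta\in D$ is *alive at* $e\ge t$ if
$$x[y]=x[y-\Delta]\quad\text{for all } t\le y<e .$$
Equivalently, $x[t:e]$ is a prefix of the infinite periodic word $(x[t-\Delta:t])^\omega$. We call this infinite word the *continuation* of $\Delta$.

> **function** `MedianCopy`$(t,D)$
>
> 1. Sort $D$ lexicographically by continuation, breaking ties arbitrarily.
> 2. Let $\Delta$ be the element of rank $\lceil |D|/2\rceil$. In each round $y$, guess $x[y-\Delta]$, until a mistake occurs.
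> 3. If the mistake occurred in round $y$, delete from $D$ all distances that are not alive at $y+1$.
> 4. If $D$ is empty, return $y+1$. Otherwise go to step 2.

**Lemma 3.2.** *`MedianCopy`$(t,D)$ makes at most $1+\log|D|$ mistakes. If it returns, it returns the least $e$ at which no distance of the original list is alive.*

*Proof.* Consider a mistake in round $y$. The continuations of the surviving distances agree with that of $\Delta$ before position $y$. At position $y$ they all have the letter $x[y]$, and the continuation of $\Delta$ does not. So they all lie strictly on one side of $\Delta$ in the sorted list, and the list shrinks by at least half. Between mistakes, $\Delta$ itself stays alive, which gives the second claim. ∎

### 3.4 Subroutine for proposing sources

The second subroutine receives a set $\mathcal A$ of positions, called *anchors*, and an integer radius $R$. It looks near each anchor for occurrences of the most recent text. A longer match is allowed to lie proportionally further from the anchor.

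> **function** `Seeds`$(t,\mathcal A,R)$
>
> For each $h\in\{1,2,4,\dots\}$ with $h\le t$:
>
> 1. Let $P=x[t-h:t]$, and let $\pi$ be the least period of $P$.
> 2. Partition the integers into blocks of $\lceil h/2\rceil$ consecutive integers.
> 3. For each $\alpha\in\mathcal A$ and each block, find the least $p$ in the block such that
> $$h\le p<t,\qquad |p-\alpha|\le Rh,\qquad x[p-h:p]=P .$$
> If there is one, output the *seed* $(p,\pi)$.

For fixed $h$ and $\alpha$, at most $4R+2$ blocks are relevant. The number of seeds is therefore at most
$$(1+\log t)\,|\mathcal A|\,(4R+2). \tag{2}$$

Keeping one occurrence per block can discard the source we need. This happens only when $P$ is periodic, and in that case the source can be recovered when the period breaks. For $c\ge\pi$, define
$$\operatorname{brk}_\pi(c)=\min\{y:\ c\le y<n,\ x[y]\ne x[y-\pi]\},$$
with $\min\emptyset=\infty$.

## 4 Anchored Copying: Using `Seeds` and `MedianCopy`

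The predictor runs in *epochs*. Epoch $i$ starts at position $t_i$ and consists of one call to `MedianCopy`.

> **Algorithm** `AnchoredCopy`
>
> Guess $x[0]$ arbitrarily. Set $t_1=1$ and $Z_0=\emptyset$. For $i=1,2,\dots$:
>
> 1. Set $\mathcal A_i=\{t_1,\dots,t_i\}\cup S(x[0:t_i])$.
> 2. Set $Z_i=$ `Seeds`$(t_i,\mathcal A_i,5i)$.
> 3. Let $D_i$ consist of the distance $1$ and, for each $(p,\pi)\in Z_i$, the distances $t_i-p$ and $\pi$.
> 4. For each $(p,\pi)\in Z_{i-1}$ with $\operatorname{brk}_\pi(p)<\operatorname{brk}_\pi(t_{i-1})<t_i$, add $\operatorname{brk}_\pi(t_{i-1})-\operatorname{brk}_\pi(p)$ to $D_i$.
> 5. Set $t_{i+1}=$ `MedianCopy`$(t_i,D_i)$.

Steps 1–4 depend only on $x[0:t_i]$, and $D_i\subseteq\{1,\dots,t_i\}$. The radius grows with the epoch number, which removes the need to know $g$.

### 4.1 Mistake Analysis

**Theorem 4.1.** *`AnchoredCopy` is deterministic and efficient. On every word $x$ of length $n$ with $g=g(x)$, it makes*
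$$O\big(g\log g\cdot\log(2+\log_g n)\big)$$
*mistakes. In particular, it makes $O(g\log^2g)$ mistakes. The constants do not depend on the alphabet.*

We count only epochs with $t_i<n$. If the word ends before epoch $i$ returns, we set $t_{i+1}=\infty$. The main task is to bound the number of epochs. We begin by showing that any source near an anchor is found within two epochs.

**Lemma 4.2.** *Let $t=t_i<e\le n$. Let $h$ be a power of two and let $h\le p<t$. Suppose that $|p-\alpha|\le5ih$ for some $\alpha\in\mathcal A_i$, and that*
$$x[t-h:e]=x[p-h:p+e-t]. \tag{3}$$
*Then at most two epochs start in $[t,e)$.*

*Proof.* Put $\Delta=t-p$. By (3), $x[y]=x[y-\Delta]$ for all $t\le y<e$.

The position $p$ satisfies the conditions in step 3 of `Seeds`. So a seed $(p',\pi)$ is output for $h$, $\alpha$ and the block of $p$, and $0\le p-p'<h/2$. If $p'=p$, then $\Delta\in D_i$ is alive at $e$, and $t_{i+1}>e$.

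Assume now that $p'<p$. The word $P=x[t-h:t]$ has two occurrences shifted by $p-p'$. Hence $p-p'$ is a period of $P$, and $\pi<h/2$. For $p'\le y<p$, both $y$ and $y-\pi$ lie in $[p-h,p)$, so $x[y]=x[y-\pi]$. It follows that
$$\operatorname{brk}_\pi(p')=\operatorname{brk}_\pi(p). \tag{4}$$

If $t_{i+1}\ge e$, we are done, so suppose $t_{i+1}<e$. The distance $\pi$ belongs to $D_i$ and is not alive at $t_{i+1}$. Thus $\operatorname{brk}_\pi(t)<t_{i+1}<e$. Since $\pi\le h$, equation (3) gives
$$\operatorname{brk}_\pi(p)=\operatorname{brk}_\pi(t)-\Delta .$$
By (4), step 4 of epoch $i+1$ adds $\Delta$ to $D_{i+1}$. This distance is alive at $e$, so $t_{i+2}>e$. ∎

Call epoch $i$ *late* if $i\ge g$. If a phrase from Lemma 2.1 starts at $\sigma$ and contains position $t$, the *offset* of $t$ is $t-\sigma$. Different phrases are treated as distinct even when they are equal as words.

**Lemma 4.3.** *Let a late epoch $i$ start at offset $o\ge1$ of a phrase $X$, and let $o<\ell\le|X|$. Suppose that $X[0:\ell]$ occurs in $x[0:t_i]$ at a position $s$ with $|s-\alpha|\le2go$ for some $\alpha\in\mathcal A_i$. Then at most two epochs start in $X$ at offsets in $[o,\ell)$.*

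*Proof.* Let $h$ be the largest power of two with $h\le o$. Put $p=s+o$ and $e=t_i-o+\ell$. Then $h\le p<s+\ell\le t_i$, and (3) holds. Since $o<2h$ and $2\le g\le i$,
$$|p-\alpha|\le(2g+1)o\le(4g+2)h\le5ih .$$
Lemma 4.2 applies. ∎

Define the *scale* of a positive integer $\ell$ to be $\lfloor\log_g\ell\rfloor$.

**Lemma 4.4.** *In any phrase, at most two late epochs start at offsets of any one scale.*

*Proof.* Let $i$ be the first late epoch that starts in the phrase $X$ at an offset $o$ of scale $u$. Put $\ell=\min\{g^{u+1},|X|\}$, so that $o<\ell\le go$. Since $|X|\ge2$, Lemma 2.1 shows that $X$ occurs in $U=x[0:t_i]$.

Apply Lemma 2.2 with $J=X[0:\ell]$, with $W$ empty, and with $y=t_i$. It gives an occurrence of $X[0:\ell]$ in $U$ that starts within $\ell\le go$ of an element of $\mathcal A_i$. Lemma 4.3 completes the proof. ∎

There are about $\log_g n$ scales, so Lemma 4.4 alone leads to $O(g\log n)$ mistakes. To improve on this, we show that a whole range of scales can often be crossed in two epochs. The next lemma ties each range to one rule of the grammar.

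**Lemma 4.5.** *Let $X$ be a nonterminal, and let $0\le u<v$ be integers with $g^v\le|X|$. There are a rule $Y\to AB$ and an occurrence of $Y$ in $X$, at some offset $j$, such that*
$$j<g^{u+1},\qquad j+|Y|\ge g^v,\qquad g^u\le|A|<g^v .$$

*Proof.* Descend in the derivation tree of $X$, starting from $Y=X$ and $j=0$. At a nonterminal with rule $Y\to AB$, use the first of the following cases that applies.

- If $j+|A|\ge g^v$, move to $A$ and keep $j$.
- If $|A|<g^u$, move to $B$ and increase $j$ by $|A|$.
- Otherwise stop.

Each move preserves $j+|Y|\ge g^v$. Moves are made from distinct nonterminals, so there are at most $g$ of them. Hence at all times
$$j\le g(g^u-1)\le g^{u+1}-2\le g^v-2 .$$
This forces $|Y|\ge2$, so the descent never reaches a letter and must stop. When it stops, neither of the first two cases applies, which gives $g^u\le|A|<g^v$. ∎

Put $\lambda=\lceil\log(1+\lfloor\log_gn\rfloor)\rceil$. Every integer from $1$ to $n$ has its scale in $[0,2^\lambda)$. A *window* is a dyadic interval of scales, that is, a set of integers $[a2^k,(a+1)2^k)\subseteq[0,2^\lambda)$ with integers $a,k\ge0$. Each scale belongs to $\lambda+1$ windows.

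Consider a phrase $X$ in which some epoch starts at a positive offset. Let $u_0$ be the scale of the least such offset, and let $u_1$ be the scale of $|X|$. A window $I=[u,v)$ is *exposed in $X$* if $I\subseteq[u_0+1,u_1)$. In that case $g^v\le|X|$, and some epoch starts in $X$ at an offset below $g^u$.

Label each exposed pair $(X,I)$ with the rule produced by Lemma 4.5. Call the pair *old* if $I$ is exposed with the same label in an earlier phrase, and *new* otherwise.

A rule $Y\to AB$ can label only windows that contain the scale of $|A|$. For each such window it labels at most one new pair. Therefore
$$\#\{\text{new pairs}\}\le g(\lambda+1). \tag{5}$$

**Lemma 4.6.** *If $(X,I)$ is old, then at most two late epochs start in $X$ at offsets whose scales lie in $I$.*

*Proof.* Write $I=[u,v)$. Let $i$ be the first such epoch, and let $o\in[g^u,g^v)$ be its offset. Put $U=x[0:t_i]$, and let $Y\to AB$ be the label of the pair. By Lemma 4.5,
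$$X[0:g^v]=JW,$$
where $|J|<g^{u+1}$ and $W$ is a prefix of $Y$. By Lemma 2.1, $JW$ occurs in $U$.

Let $X'$ be an earlier phrase in which $I$ is exposed with the same label. This phrase lies inside $U$. It contains an occurrence of $Y$ at an offset below $g^{u+1}$, and it contains the start $t'$ of an epoch at an offset below $g^u$. So $W$ occurs in $U$ at a position $y$ with $|y-t'|<g^{u+1}$. Note that $t'\in\mathcal A_i$.

By Lemma 2.2, $JW$ occurs in $U$ at a position $s$ that is within $|J|$ of $y$ or of an element of $S(U)$. In both cases, $s$ is within $2g^{u+1}\le2go$ of an element of $\mathcal A_i$. Apply Lemma 4.3 with $\ell=g^v$. ∎

*Proof of Theorem 4.1.* Consider a phrase $X$ in which some epoch starts at a positive offset, and let $\nu(X)$ be the number of its new pairs. All such offsets have scales in $[u_0,u_1]$.

Partition $[u_0+1,u_1)$ into maximal dyadic intervals. There are at most two of each size, so at most $2(\lambda+1)$ in total. As long as some part $I$ contains more than one scale and $(X,I)$ is new, split $I$ into its two halves. All parts remain exposed, and at most $\nu(X)$ splits occur. Finally add the parts $\{u_0\}$ and $\{u_1\}$.

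We have covered $[u_0,u_1]$ by at most $2\lambda+4+\nu(X)$ parts. Each part is a single scale or forms an old pair with $X$. By Lemmas 4.4 and 4.6, each part accounts for at most two late epochs. At most one further epoch starts at offset $0$. Thus at most $4\lambda+9+2\nu(X)$ late epochs start in $X$. The same bound holds for all other phrases, with $\nu(X)=0$.

Fewer than $g$ epochs are not late. By Lemma 2.1 and (5), the total number $K$ of epochs satisfies
$$K\le g+(g+1)(4\lambda+9)+2g(\lambda+1)\le6(g+1)(\lambda+2). \tag{6}$$

Since $\log n\le g$, we have $\lambda=O(\log g)$ and $K=O(g\log g)$. By (1), $|\mathcal A_i|=O(g^3)$. By (2), $|Z_i|=O(g^6)$. Consequently
$$|D_i|\le1+2|Z_i|+|Z_{i-1}|=O(g^6).$$
Lemma 3.2 now bounds the number of mistakes by
$$1+\sum_{i=1}^K\big(1+\log|D_i|\big)=O\big(g(\lambda+2)\log g\big).$$
This is the claimed bound, because $\lambda+2=O(\log(2+\log_gn))$. Appendix B shows that every step can be carried out in polynomial time on a compressed history. ∎

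### 4.2 Comparison with earlier bounds

Write $L=\log_gn$. Up to constants, exhaustive voting guarantees $g\log g$ mistakes, `LZP` guarantees $g\log g\cdot L$, and `AnchoredCopy` guarantees $g\log g\cdot\log(2+L)$. The price of efficiency thus drops from $L$ to its logarithm. On the words of Theorem 3.1, the number of mistakes drops from at least $m^2$ to $O(m\log^2m)$.

Prefixes of the Fibonacci word, and of any fixed automatic sequence, have $g=O(\log n)$ (see Kosoy, 2026a). For them the guarantee improves from $O(\log^2n)$ to $O(\log n\,(\log\log n)^2)$. The predictor does not need to know the base of the automatic sequence.

### 4.3 Learning from first mismatches

Between mistakes, `AnchoredCopy` only copies from a fixed distance. It can therefore skip over all correct rounds at once. In a *first-mismatch query*, a learner submits an SLP for a word of length $n$. It is told either that this word equals $x$, or the first position at which they differ together with the correct letter.

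**Corollary 4.7.** *Given $n$, a deterministic learner finds an SLP for $x$ with $O(g\log g\cdot\log(2+\log_gn))$ first-mismatch queries, in total time polynomial in $g$ and $\log|\Sigma|$.*

*Proof.* One query with a constant word reveals $x[0]$. From then on, simulate `AnchoredCopy`. Submit the known prefix, extended to length $n$ by copying at the current distance $\Delta$. Either this word is correct, or the answer gives the position and letter of the predictor's next mistake. So the number of queries exceeds the number of mistakes by at most two. By Appendix B, each hypothesis and each update can be computed in polynomial time. ∎

## 5 Lower Bounds

The first bound follows from the standard block construction of a grammar for an arbitrary word.

**Theorem 5.1.** *Let $G\ge16$ and $N=\lfloor G/2\rfloor(\lfloor\log G\rfloor-2)$. Every deterministic predictor makes $N$ mistakes on some binary word $x$ with $g(x)\le G$. Every randomized predictor makes at least $N/2$ mistakes in expectation on some such word.*

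*Proof.* Let $\ell=\lfloor\log G\rfloor-2$. Fewer than $2^{\ell+1}\le G/2$ rules provide a nonterminal for every binary word of length between $2$ and $\ell$. Fewer than $G/2$ further rules concatenate any $\lfloor G/2\rfloor$ words of length $\ell$. So every binary word of length $N$ has $g(x)\le G$.

Against a deterministic predictor, choose each letter to differ from the guess. Against a randomized predictor, choose the word uniformly at random. ∎

Theorem 4.1 is therefore optimal up to the factor $\log(2+\log_gn)$, even among predictors with unlimited time.

### 5.1 Lempel–Ziv size in place of grammar size

The measures $g$ and $z$ differ by a factor of at most $O(\log n)$, and the analysis of `LZP` passes through $z$. The next theorem shows that no bound in terms of $z$ and $n$ alone, combined with $z\le g+1$, can give Theorem 4.1.

**Theorem 5.2.** *For every $m\ge1$ and every deterministic predictor, there is a binary word $x$ with $z(x)\le5m+1$ and $\log|x|=O(m)$ on which the predictor makes at least $m^2$ mistakes.*

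*Proof.* For $k\ge1$, let $d(k)\in\{0,1\}$ be the parity of the exponent of $2$ in $k$. The words $Q_j=d(1)\cdots d(2^j-1)$ satisfy
$$Q_{j+1}=Q_j\,d(2^j)\,Q_j .$$
Hence $z(Q_{2m+1})\le4m+1$.

The word $x$ consists of $Q_{2m+1}$ followed by $m$ blocks of length $4^m$. Each block is specified by a number $\xi=\sum_{j<m}\xi_j4^j$ with digits $\xi_j\in\{1,2\}$. Its letter at offset $y$ is $d(4^m+y-\xi)$. Since $0<\xi<4^m$, each block is a factor of $Q_{2m+1}$. This gives the bounds on $z(x)$ and $|x|$.

Within a block, put $y_j=\sum_{k<j}\xi_k4^k$ for $0\le j<m$. These offsets are strictly increasing, and $y_j<4^j$. For $0\le y<y_j$,
$$4^m+y-\xi\equiv y-y_j\not\equiv0\pmod{4^j}.$$
So the letters before offset $y_j$ depend only on $\xi_0,\dots,\xi_{j-1}$. The exponent of $2$ in $4^m+y_j-\xi$ is $2j+\xi_j-1$, so the letter at offset $y_j$ is $\xi_j-1$.

We can therefore choose $\xi_0,\xi_1,\dots$ in turn so that the predictor errs at every $y_j$. This forces $m$ mistakes in each of the $m$ blocks. ∎

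## 6 Related Work

The closest work is Kosoy (2026a), which formulates the prediction problem and its efficiency requirement and proves the $O(z\log n)$ bound. Its sequels (Kosoy, 2026b,c) study other complexity measures. Earlier compression-based predictors, such as that of Feder et al. (1992), bound regret against finite-state predictors. They do not bound the number of mistakes in terms of grammar size.

First-mismatch queries are a special case of equivalence queries answered with smallest counterexamples, which were studied for automata by Ibarra and Jiang (1991) and Birkendorf et al. (2000). The latter paper learns any finite class $F$ from $\log|F|$ smallest counterexamples, and Lemma 3.2 is an instance of that halving principle. It also learns binary leveled automata with $m$ states efficiently from $O(m\log m)$ counterexamples. The truth table of such an automaton has an SLP whose nonterminals have known lengths and known alignment. In our setting, both are unknown.

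The smallest grammar is NP-hard to approximate within some constant factor, and the best known approximation ratio is $O(\log(n/g))$ (Charikar et al., 2005; Rytter, 2003). Our predictor and our query learner make no claim to output a nearly smallest grammar.

Several tools come from string algorithms. The property of run boundaries behind Lemma 2.2 is abstracted, in mirror image, by the suffixient sets of Depuydt et al. (2023). Aligning the ends of two periodic stretches is a standard step in compressed pattern matching. The count of new and old windows resembles bounds on Lempel–Ziv size through distinct substrings (Raskhodnikova et al., 2013). It also resembles the haplotype bound of Myers and Griffiths (2003), which charges distinct patterns in a window to recombinations inside that window. Here the windows range over length scales, and the patterns are charged to grammar rules.

## 7 Discussion and Future Work

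Words generated by straight-line programs can be predicted efficiently with a number of mistakes that is nearly linear in the program size and independent of the length. The predictor does not have to recover the program. Once an epoch has started near the beginning of a nonterminal, that start and the run boundaries of the history locate a usable source for later occurrences, even when the text to their left is different.

We have not closed the remaining factor $\log(2+\log_gn)$ between Theorems 4.1 and 5.1, and we do not know whether an efficient predictor can achieve $O(g\log g)$ mistakes. We have also made no attempt to optimize the polynomial running time. A further question is whether a similar guarantee holds, with a small additional cost per error, for words that are close in Hamming distance to a word with a small program.

## References

- A. Birkendorf, A. Böker and H. U. Simon. Learning deterministic finite automata from smallest counterexamples. *SIAM J. Discrete Math.* 13(4), 2000.
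- M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai and A. Shelat. The smallest grammar problem. *IEEE Trans. Inf. Theory* 51(7), 2005.
- L. Depuydt, T. Gagie, B. Langmead, G. Manzini and N. Prezza. Suffixient sets. arXiv preprint, 2023.
- M. Feder, N. Merhav and M. Gutman. Universal prediction of individual sequences. *IEEE Trans. Inf. Theory* 38(4), 1992.
- T. Gagie, G. Navarro and N. Prezza. Fully functional suffix trees and optimal text searching in BWT-runs bounded space. *J. ACM* 67(1), 2020.
- O. H. Ibarra and T. Jiang. Learning regular languages from counterexamples. *J. Comput. Syst. Sci.* 43(2), 1991.
- M. Karpinski, W. Rytter and A. Shinohara. An efficient pattern-matching algorithm for strings with short descriptions. *Nordic J. Computing* 4(2), 1997.
- D. Kempa and T. Kociumaka. Resolution of the Burrows–Wheeler transform conjecture. *FOCS*, 2020.
- D. Kempa and T. Kociumaka. Collapsing the hierarchy of compressed data structures: suffix arrays in optimal compressed space. *FOCS*, 2023.
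- V. Kosoy. Stringological sequence prediction I: efficient algorithms for predicting highly repetitive sequences. arXiv:2603.26852, 2026a.
- V. Kosoy. Stringological sequence prediction II: right-to-left automaticity and related complexity measures. arXiv:2607.17369, 2026b.
- V. Kosoy. Stringological sequence prediction III: layered ziplines and a tradeoff between efficiency and expressivity. arXiv:2609.19940, 2026c.
- Y. Lifshits. Processing compressed texts: a tractability border. *CPM*, 2007.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
- S. R. Myers and R. C. Griffiths. Bounds on the minimum number of recombination events in a sample history. *Genetics* 163, 2003.
- A. Policriti and N. Prezza. LZ77 computation based on the run-length encoded BWT. *Algorithmica* 80(7), 2018.
- S. Raskhodnikova, D. Ron, R. Rubinfeld and A. Smith. Sublinear algorithms for approximating string compressibility. *Algorithmica* 65(3), 2013.
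- W. Rytter. Application of Lempel–Ziv factorization to the approximation of grammar-based compression. *Theoret. Comput. Sci.* 302, 2003.

## Appendix A. Proof of Theorem 3.1

Use the letters $a,b,c,d$. Define
$$U_1=cab,\qquad U_{j+1}=U_j^4\,ca^{j+1}b,\qquad V=(U_m)^{4^m},\qquad B_i=ca^{m+1}c^i,$$
and let
$$x=V\cdot ca^{m+1}c\cdot d\cdot B_1B_2\cdots B_m .$$
The powers of $a$ and $c$, the words $U_j$ and $B_i$, and the final concatenation take $O(m)$ rules. The word $V$ takes $2m$ further squarings. Thus $g(x)=O(m)$.

We first check that $B_1,\dots,B_m$ are LZ77 factors of $x$. The letter $d$ is new, so it forms a factor by itself, and a factor starts at $B_1$. Each $B_i$ has an earlier occurrence: $B_1$ occurs just before $d$, and $B_i=B_{i-1}c$ occurs at the start of $B_{i-1}$ when $i\ge2$. For $i<m$, the letter after $B_i$ is $c$. The word $B_ic$ has no earlier occurrence, because every earlier occurrence of $ca^{m+1}$ is followed by at most $i$ consecutive letters $c$. The claim follows by induction on $i$.

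Now fix $1\le i,j\le m$, and consider the round after the prefix $ca^j$ of $B_i$ has been read. The last factor of the history is $ca^j$, and the next letter is $a$.

The word $ca^jb$ occurs $N_j=4^{2m-j}$ times in $V$, so $b$ receives $N_j$ votes. Since $N_j\ge4^m\ge2(m+1)$, the number of votes for $a$ is at most
$$\sum_{k=j+1}^mN_k+(m+1)<\frac{N_j}3+\frac{N_j}2<N_j .$$
So `LZP` errs in this round. There are $m^2$ such rounds. ∎

## Appendix B. Efficiency of `AnchoredCopy`

We use three published results. All the algorithms in them are deterministic.

1. Suppose a word of length $N$ is given as $m$ pieces, each a letter or a copy of a factor lying earlier in the word. Then an SLP for it can be built in time polynomial in $m$ and $\log N$ (Rytter, 2003; Charikar et al., 2005). Copies that overlap their source are also covered, since doubling splits each of them into $O(\log N)$ non-overlapping copies.
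2. Given SLPs for $P$ and $U$, one can find the first occurrence of $P$ in $U$, or report that there is none, in polynomial time. One can also compute the least period of $U$ in polynomial time (Karpinski et al., 1997; Lifshits, 2007).
3. Given the LZ77 factorization of a word of length $N$ with $z$ factors, one can build an index in time polynomial in $z$ and $\log N$ that answers two kinds of query in time polylogarithmic in $N$. It returns the position of the suffix of a given lexicographic rank, and the rank of the suffix at a given position (Kempa and Kociumaka, 2023).

Below, "polynomial" means polynomial in $g$ and $\log|\Sigma|$. Recall that $\log n\le g$.

**Storage.** Between consecutive mistakes, the word is a copy at one fixed distance. We store the history as the list of these copies and of the letters at the mistakes. We also store the epoch starts, the current seeds and the current list of distances. Section 4.1 bounds the number of all these objects by a polynomial.

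By result 1, we can build an SLP for the history, and for the hypothesis in Corollary 4.7, in polynomial time. From it we obtain any single letter, and an SLP for any factor, by descending in the derivation tree. In particular, each guess takes polynomial time.

**Comparisons.** Result 2 tests two compressed words for equality. Binary search then gives their longest common prefix and their lexicographic order. This decides whether a distance is alive. It also computes $\operatorname{brk}_\pi(c)$ whenever that position lies in the history, and detects when it does not. Two continuations $P^\omega$ and $Q^\omega$ are ordered in the same way as the finite words $PQ$ and $QP$. So all steps of `MedianCopy`, and step 4 of `AnchoredCopy`, take polynomial time.

**Seeds.** Result 2 gives the period $\pi$. For each relevant anchor and block, the range conditions on $p$ define an interval. The least $p$ in it with $x[p-h:p]=P$ is found by one search for $P$ in a factor of the history. By (2), there are polynomially many searches.

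**Run boundaries.** Let $U=x[0:t]$ be the history. Each of its at most $g+1$ LZ77 factors is found by binary search on its length, using result 2. Result 3 then gives access to the sorted suffixes. Write $\rho(s)$ for the rank of the suffix at $s$.

Let $\rho(s)<\rho(s')$. We claim that all suffixes with ranks in $[\rho(s),\rho(s')]$ have the same mark if and only if
$$s,s'\ge1,\qquad U[s-1]=U[s'-1],\qquad \rho(s'-1)-\rho(s-1)=\rho(s')-\rho(s).$$
The first two conditions say that the two endpoints have a common mark $a$. Given that, prepending $a$ is a bijection from the suffixes marked $a$ with ranks in $[\rho(s),\rho(s')]$ onto the suffixes with ranks in $[\rho(s-1),\rho(s'-1)]$. The third condition therefore holds exactly when every suffix in the first range is marked $a$.

With this test, binary search finds the end of a run from its beginning. There are $O(g^3)$ runs, so $S(U)$ is computed in polynomial time. This completes the proof of Theorem 4.1. ∎
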